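\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\newcommand{\op}[1]{\|#1\|_{2\to2}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
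\DeclareMathOperator{\re}{Re}

\title{Near-optimal convolution-product expansions\\ from few matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolution-product expansions are a standard compressed format for space varying operators. The best expansion of order $m$ is given by a singular value decomposition that requires every impulse response, whereas in many applications the operator can only be applied to a few vectors.
We consider an arbitrary operator on a periodic grid of $n$ points, accessible through exact, adaptively chosen products with itself and its adjoint.
We show that $O(m/\epsilon+m\log^*m)$ products suffice to compute an expansion of order $m$ whose expected squared Hilbert-Schmidt error is at most $1+\epsilon$ times the best possible. Here $\log^*$ is the iterated logarithm.
This number does not depend on $n$, no regularity or incoherence is assumed, and the remaining work is quasi-linear in $n$.
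We also show that every algorithm needs $\Omega(\min(n,m/\epsilon))$ products, and that $n$ products are needed if the adjoint is unavailable.
The number of products is thus determined up to a constant factor when $\epsilon\log^*m\le1$, and up to the additive term $m\log^*m$ in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how to compress a linear operator $H$ that is known only through its action on vectors. This is the situation for Hessians of inverse problems governed by partial differential equations, for Schur complements and for simulated imaging systems. One product $Hu$ may then cost a full simulation, and the number of products is the relevant measure of complexity.

Such operators often have a high rank, but act locally like convolutions. A suitable format is the \emph{convolution-product expansion of order $m$}:
\begin{equation}\label{eq:cp}
 H_mu=\sum_{k=1}^m h_k\star(w_k\odot u),
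\end{equation}
where the $h_k$ are filters and the $w_k$ are windows \cite{NO,FR,DTS}. On a grid of $n$ points, it is stored with $2mn$ numbers and applied in $O(mn\log n)$ operations.

Escande and Weiss \cite{EW} developed the approximation theory of this format. Their analysis rests on the \emph{time varying impulse response} (TVIR) $T[x,y]=H[x+y,y]$. An operator has the form \eqref{eq:cp} exactly when its TVIR has rank at most $m$. The smallest error
\begin{equation}\label{eq:opt}
 \opt_m(H)=\min_{(h_k,w_k)_{k\le m}}\hs{H-H_m}^2
\end{equation}
is therefore attained by a singular value decomposition (SVD) of $T$, which is at least as accurate as any Fourier, spline or wavelet expansion of the same order. They also point out that the whole of $T$ is out of reach in large problems. The randomized SVD \cite{HMT} does not remove this obstacle, because it needs products with $T$, and products with $H$ do not provide them. For instance, one entry of the vector $T\mathbf 1$ is the trace of $H$. This leaves two questions:
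\begin{itemize}
 \item[i)] Can the accuracy of the SVD be reached, for every operator, with a number of products that does not grow with the grid?
 \item[ii)] How many products are needed to come within a factor $1+\epsilon$ of \eqref{eq:opt}?
\end{itemize}

Earlier work gives partial answers. One can interpolate or smooth a few impulse responses \cite{NO,BEW}, with guarantees that depend on the regularity of $T$. Alger et al.\ \cite{ARM} choose the impulse responses on an adaptively refined grid, and locate the error by random products with the adjoint. Their method is the closest to ours. Its error is bounded by the local failure of translation invariance, and is not compared with \eqref{eq:opt}. If the windows are \emph{fixed in advance}, the problem is linear. It is then covered by matrix probing \cite{CD} and by the row-wise regressions of \cite{ACD,GO}, which need $O(m/\epsilon)$ products to match the best expansion with those windows. Finally, Amsel et al.\ \cite{AAC} approximate from any finite family $\mathcal F$, within a constant factor, using about $\sqrt{\log|\mathcal F|}$ products. Applied to a net of the expansions \eqref{eq:cp}, this gives about $\sqrt{mn}$ products. We know of no earlier guarantee relative to \eqref{eq:opt}, valid for all operators, with a milder dependence on $n$.

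Our main result, theorem \ref{thm:main}, answers i) positively. Let $H$ be any operator on a periodic grid and let $0<\epsilon\le1$. From
\begin{equation}\label{eq:count}
 O\left(m/\epsilon+m\log^*m\right)
\end{equation}
exact and adaptively chosen products with $H$ and $H^*$, a randomized algorithm builds an expansion $H_m$ of order $m$ such that
\begin{equation}\label{eq:goal}
 \E\hs{H-H_m}^2\le(1+\epsilon)\,\opt_m(H).
\end{equation}
Recall that $\log^*m\le5$ for $m\le2^{65536}$. Theorem \ref{thm:lower} shows that $\Omega(\min(n,m/\epsilon))$ products are necessary, which answers ii) up to the second term of \eqref{eq:count}. We do not know whether that term can be removed. By comparison, ordinary low-rank approximation needs only $m/\epsilon^{1/3}$ products, up to logarithms \cite{BCW}.

The algorithm builds on three known ideas: length-squared sampling \cite{FKV}, adaptive sampling and its link with determinants \cite{DV,CETW}, and variance reduction by deflation as in Hutch++ \cite{MMMW}. Three further arguments lead to \eqref{eq:count}. A change of measure shows that one sketch of size $O(m)$ can drive $2m$ adaptive choices, with no union bound over the grid. A determinant estimate shows that such a round replaces an approximation factor $K$ by $O(\log K)$. Finally, removing an \emph{ordinary} low-rank part of the residual operator spreads out the noise on its TVIR, so that truncation to order $m$ loses only a factor $1+\epsilon$.

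Section \ref{sec:notation} fixes the notation and recalls some Gaussian estimates. Section \ref{sec:prelim} describes what a product reveals about the TVIR. Sections \ref{sec:adaptive} and \ref{sec:refine} contain the two stages of the algorithm, and section \ref{sec:lower} contains the lower bounds. Section \ref{sec:summary} gathers the results and some extensions.

\section{Notation}\label{sec:notation}

The letters $C$ and $c$ denote positive absolute constants, whose value may change between occurrences. We let $\log^*m$ be the number of times $\log_2$ has to be applied to $m$ to reach a value at most $1$.

The grid $\Omega$ is a finite abelian group with $n$ elements, for example $(\Z/N\Z)^d$, and $1\le m\le n$. Convolution is defined by $(h\star u)[x]=\sum_yh[x-y]u[y]$, and $\odot$ is the entrywise product of vectors or matrices. The unitary Fourier matrix is $F[\chi,y]=n^{-1/2}\overline{\chi(y)}$, where $\chi$ runs over the characters of $\Omega$. It is applied in $O(n\log n)$ operations by the fast Fourier transform (FFT).

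For matrices, $\langle X,Y\rangle=\tr(X^*Y)$, the associated norm is $\hs{\cdot}$, and $\op{\cdot}$ is the spectral norm. We often use the inequality
\begin{equation}\label{eq:rankCS}
 |\langle X,Y\rangle|\le\sqrt{\rank Y}\;\op{X}\,\hs{Y}.
\end{equation}
Singular values $\sigma_1\ge\sigma_2\ge\dots$ are completed by zeros. We write $[M]_m$ for an SVD of $M$ truncated to $m$ terms, and $\tau_m(M)=\hs{M-[M]_m}^2$. The quantity $\tau_m$ does not increase when $M$ is multiplied on either side by a contraction. The orthogonal projector onto a subspace $\U$ is $P_\U$.

A \emph{Gaussian matrix} has independent standard complex normal entries. The law $\Gamma(a)$ is that of the squared norm of a Gaussian vector in $\C^a$. If $\gamma\sim\Gamma(a)$ and $1\le j<a$, then
\begin{equation}\label{eq:gamma}
 \E\gamma^j=a(a+1)\cdots(a+j-1),\qquad \E\gamma^{-j}=\frac1{(a-1)\cdots(a-j)}.
\end{equation}
The next three lemmas are standard.

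\begin{lemma}[Sketched least squares]\label{lem:ls}
Let $G\in\C^{n\times\ell}$ be Gaussian. Fix $s\in\C^n$ and a subspace $\U$ of dimension $d<\ell$. Set $r=\dist(s,\U)^2$, and let $\hat s$ minimize $\|G^*(s-u)\|^2$ over $u\in\U$. Then the minimum equals $r\gamma$ with $\gamma\sim\Gamma(\ell-d)$, and
$\E\|s-\hat s\|^2=\frac{\ell}{\ell-d}\,r$.
\end{lemma}
\begin{proof}
Let $U$ be an orthonormal basis of $\U$. Then $G_1=G^*U$ is Gaussian, and $G^*(s-P_\U s)=\sqrt r\,g$ for a Gaussian vector $g$ independent of $G_1$. The minimum is $r\dist(g,\range G_1)^2$. Moreover, $\|s-\hat s\|^2=r+r\|G_1^\dagger g\|^2$ and $\E\tr(G_1^*G_1)^{-1}=d/(\ell-d)$.
\end{proof}

\begin{lemma}[Range finder \cite{HMT}]\label{lem:range}
Let $B\in\C^{n\times n}$, let $G\in\C^{n\times2p}$ be Gaussian and let $Q$ be the orthogonal projector onto $\range(BG)$. Then $\E\op{(I-Q)B}^2\le C\hs B^2/p$.
\end{lemma}
\begin{proof}
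We may assume $p<n$. Let $\Sigma_2$ be the diagonal matrix of the singular values of $B$ of index larger than $p$. By \cite[Theorem 9.1]{HMT},
\[
 \op{(I-Q)B}^2\le\sigma_{p+1}^2+\op{\Sigma_2G_2}^2\op{G_1^\dagger}^2,
\]
where $G_1\in\C^{p\times2p}$ and $G_2\in\C^{(n-p)\times2p}$ are independent Gaussian matrices. We conclude with $p\sigma_{p+1}^2\le\hs B^2$ and the classical bounds $\E\op{G_1^\dagger}^2\le C/p$ and $\E\op{\Sigma_2G_2}^2\le C(\hs{\Sigma_2}^2+p\sigma_{p+1}^2)$.
\end{proof}

\begin{lemma}[Trace estimation]\label{lem:hw}
Let $Y\in\C^{n\times n}$ and let $G\in\C^{n\times p}$ be Gaussian. For every $t>0$, with probability at least $1-4e^{-t}$,
\[
 \left|\tr\left(Y(GG^*/p-I)\right)\right|\le C\hs Y\left(\sqrt{t/p}+t/p\right).
\]
\end{lemma}
\begin{proof}
Split $Y$ into its Hermitian and skew-Hermitian parts, diagonalize each of them, and apply Bernstein's inequality for weighted sums of independent exponential variables \cite[Theorem 2.8.2]{V}.
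\end{proof}

\section{Preliminary facts}\label{sec:prelim}

\subsection{Access to the operator}

The operator $H\in\C^{\Omega\times\Omega}$ is arbitrary. The following assumption is in force throughout the paper.

\begin{assumption}\label{ass:access}
The algorithm learns about $H$ only through \emph{products}. A product returns, exactly, either $Hu$ or $H^*u$, for a vector $u\in\C^n$ that may depend on the earlier answers.
\end{assumption}

\begin{example}
Let $T[x,y]$ equal $g_1[x]$ for $y\in E$ and $g_2[x]$ for $y\notin E$, with $g_1\neq g_2$. The set $E$ is unknown. This is the discontinuous example of \cite{EW}, with an arbitrary interface. Here $\opt_2(H)=0$, so that \eqref{eq:goal} demands exact recovery. No fixed family of fewer than $n$ windows represents all these operators. If $E$ is a single point, impulse responses taken at a few prescribed locations will typically miss it.
\end{example}

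\subsection{Expansions as twisted low-rank matrices}

Define
\begin{equation}
 S=FT,\qquad A=FH,\qquad \Phi[\chi,y]=\overline{\chi(y)}.
\end{equation}
We call $S$ the \emph{symbol} of $H$ and denote its columns by $s_y$. A product with $A$ or $A^*$ costs one product with $H$ or $H^*$.

\begin{lemma}\label{lem:twist}
We have $A=\Phi\odot S$. The map $H\mapsto S$ is a linear isometry for $\hs\cdot$. It sends the expansions of order $m$ onto the matrices of rank at most $m$. In particular, $\opt_m(H)=\tau_m(S)$.
\end{lemma}
\begin{proof}
We have $A[\chi,y]=\sum_xF[\chi,x+y]\,T[x,y]=\overline{\chi(y)}S[\chi,y]$. The entries of $T$ are a permutation of those of $H$, and $F$ is unitary. As in \cite{DTS,EW}, the TVIR of \eqref{eq:cp} is $\sum_kh_k[x]w_k[y]$.
\end{proof}

We must therefore approximate $S$ by a low-rank matrix, while being able to multiply only by $\Phi\odot S$.

\subsection{What a product reveals}\label{sec:primitives}

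Let $D_y=\diag(\Phi[\cdot,y])$. This matrix is unitary, and column $y$ of $A$ is $D_ys_y$. Two operations are available.
\begin{itemize}
 \item \emph{Reading a column.} One impulse response $H\delta_y$ gives $s_y$.
 \item \emph{Sketching all columns.} If $G\in\C^{n\times\ell}$ is Gaussian, then $\ell$ products with the adjoint give $G^*A$. Column $y$ of this matrix is $G_y^*s_y$, where $G_y=D_y^*G$ is a known Gaussian matrix.
\end{itemize}
Exchanging $A$ and $A^*$ gives the same operations on rows. Each column is seen through its own sketch $G_y$, so sketches of different columns cannot be combined linearly. The matrices $G_y$ are also strongly dependent. In section \ref{sec:adaptive}, we use only their marginal laws.

\section{Adaptive sampling of impulse responses}\label{sec:adaptive}

In this section, we approximate $S$ within a constant factor of $\tau_m(S)$. The difficulty is to avoid any dependence on $n$ and on the ratio $\hs S^2/\tau_m(S)$.

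\subsection{One round}

A \emph{round} takes a matrix $X$ of rank at most $m$ and returns another one, $X^+$. Set $k=2m$ and $\U_0=\range X$.
\begin{enumerate}
 \item Sketch all columns with a Gaussian matrix $G\in\C^{n\times15m}$.
 \item For $t=0,\dots,k-1$, compute for every $y$
 \[
  \tilde r_t[y]=\min_{u\in\U_t}\|G_y^*(s_y-u)\|^2,\qquad\text{and}\qquad\tilde\rho_t=\sum_y\tilde r_t[y].
 \]
 If $\tilde\rho_t=0$, set $\U_{t+1}=\U_t$. Otherwise draw $y_t$ with probabilities $\tilde r_t[y]/\tilde\rho_t$, read $s_{y_t}$, and set $\U_{t+1}=\U_t+\C s_{y_t}$.
 \item Sketch all columns with a new Gaussian matrix $G'\in\C^{n\times6m}$. Let column $y$ of $\tilde S$ minimize $\|(G'_y)^*(s_y-u)\|$ over $u\in\U_k$. Return $X^+=[\tilde S]_m$.
\end{enumerate}
A round uses at most $23m$ products. The true residuals, which the algorithm does not know, are
\[
 r_t[y]=\dist(s_y,\U_t)^2\qquad\text{and}\qquad\rho_t=\sum_yr_t[y].
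\]
Let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of $(I-P_{\U_0})S$, and let $e_k(\lambda)$ be their $k$-th elementary symmetric polynomial.

If $y_t$ were drawn from the true residuals, the expectation of $\prod_{t<k}\rho_t$ would be $k!\,e_k(\lambda)$. This is the link between adaptive and volume sampling used in \cite{DV}. In our case $\U_t$ depends on $G$, so that lemma \ref{lem:ls} does not apply along the run. We apply it to each possible run separately.

\begin{lemma}\label{lem:dom}
We have $\E\prod_{t=0}^{k-1}\rho_t\le2^k\,k!\,e_k(\lambda)$.
\end{lemma}
\begin{proof}
Fix a sequence $\mathbf y=(y_0,\dots,y_{k-1})$. It determines $\U_t$, $r_t$ and $\rho_t$, which are now deterministic. By lemma \ref{lem:ls},
\[
 \tilde r_t[y]=r_t[y]\gamma_{t,y},\qquad\gamma_{t,y}\sim\Gamma(d_t),\qquad d_t=15m-\dim\U_t\ge6k.
\]
There are finitely many sequences. Hence, almost surely, the algorithm meets $\tilde\rho_t=0$ only when $\rho_t=0$, and such runs contribute nothing to the expectation. A sequence with some $r_t[y_t]=0$ is never drawn. Any other sequence is drawn with probability
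\begin{equation}\label{eq:path}
 \P(\mathbf y)=\prod_{t<k}\frac{r_t[y_t]}{\rho_t}\cdot\E\prod_{t<k}\frac{\gamma_{t,y_t}}{\bar\gamma_t},
 \qquad\text{where}\quad\bar\gamma_t=\sum_y\frac{r_t[y]}{\rho_t}\gamma_{t,y}.
\end{equation}
By \eqref{eq:gamma}, $\E\gamma_{t,y_t}^{2k}\le(d_t+2k)^{2k}$. Since $\bar\gamma_t$ is a convex combination of $\Gamma(d_t)$ variables, Jensen's inequality and \eqref{eq:gamma} give $\E\bar\gamma_t^{-2k}\le(d_t-2k)^{-2k}$. H\"older's inequality with $2k$ factors then bounds the expectation in \eqref{eq:path} by
\[
 \prod_{t<k}\frac{d_t+2k}{d_t-2k}\le2^k.
\]
It follows that $\E\prod_t\rho_t\le2^k\sum_{\mathbf y}\prod_tr_t[y_t]$. By Gram-Schmidt orthogonalization, $\prod_tr_t[y_t]$ is the Gram determinant of the columns $y_0,\dots,y_{k-1}$ of $(I-P_{\U_0})S$. The sum of these determinants over ordered sequences is $k!\,e_k(\lambda)$.
\end{proof}

\begin{proposition}\label{prop:round}
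For every $\tau>\tau_m(S)$,
\begin{equation}\label{eq:round}
 \E\hs{S-X^+}^2\le C\tau\left(1+\min\left\{m,\ \ln\left(1+\hs{S-X}^2/\tau\right)\right\}\right).
\end{equation}
\end{proposition}
\begin{proof}
For $0\le t\le m$, set $a_t=\tau+\sum_{t<i\le m}\lambda_i$, and let $L=\sum_{i=1}^m\lambda_i/a_{i-1}$. We have
\[
 \lambda_i/a_{i-1}=1-a_i/a_{i-1}\le\min\{1,\ \ln(a_{i-1}/a_i)\}.
\]
Since $a_m=\tau$ and $a_0\le\tau+\hs{S-X}^2$, the number $L$ is at most the minimum in \eqref{eq:round}.

We first bound $e_k(\lambda)$ from above. Since $\sum_{i>m}\lambda_i\le\tau$, for every $z>0$,
\[
 z^ke_k(\lambda)\le\prod_i(1+z\lambda_i)\le e^{z\tau}\prod_{i\le m}(1+z\lambda_i).
\]
Take $z=k/\tau$. Using $k!\le k^k$, then $\tau\le a_{i-1}$ and the inequality between arithmetic and geometric means, we get
\begin{equation}\label{eq:ek}
 k!\,e_k(\lambda)\le e^{2m}\tau^m\prod_{i\le m}(\tau+2m\lambda_i)\le e^{2m}\tau^m(1+2L)^m\prod_{t<m}a_t.
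\end{equation}

We now bound the residuals from below. The sequence $\rho_t$ is nonincreasing, and $\rho_t\ge\sum_{i>t}\lambda_i$ by the Eckart-Young theorem. On the event $\rho_k\ge\tau$, we thus have $\rho_t\ge a_t/2$ for $t<m$, and
\begin{equation}\label{eq:rholow}
 \prod_{t<2m}\rho_t\ge2^{-m}\rho_k^m\prod_{t<m}a_t.
\end{equation}
The factor $\prod_ta_t$, which carries the large singular values, cancels between \eqref{eq:ek} and \eqref{eq:rholow}. Lemma \ref{lem:dom} gives
\[
 \E\left[\rho_k^m\mathbf 1_{\rho_k\ge\tau}\right]\le\left(8e^2\tau(1+2L)\right)^m,
\]
and therefore $\E\rho_k\le C\tau(1+L)$ by Jensen's inequality.

The matrix $G'$ is independent of $\U_k$,  and $\dim\U_k\le3m$. Lemma \ref{lem:ls} gives $\E\hs{S-\tilde S}^2\le2\,\E\rho_k$. We conclude with
\[
 \hs{S-X^+}\le\hs{S-\tilde S}+\hs{\tilde S-[S]_m}\le2\hs{S-\tilde S}+\sqrt\tau.\qedhere
\]
\end{proof}

\subsection{Iterating the rounds}

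\begin{corollary}\label{cor:constant}
Start from the zero matrix and run $1+\log^*m$ rounds with fresh randomness. The result $X$ has rank at most $m$ and satisfies $\E\hs{S-X}^2\le C\tau_m(S)$.
\end{corollary}
\begin{proof}
Fix $\tau>\tau_m(S)$. Let $K_i\tau$ be the expected squared error after $i+1$ rounds, and let $C_0\geq 1$ be the constant in \eqref{eq:round}. By concavity of the logarithm,
\[
 K_0\le2C_0m\qquad\text{and}\qquad K_{i+1}\le C_0(1+\ln(1+K_i)).
\]
Set $\ell_0=m$ and $\ell_{i+1}=\max(1,\log_2\ell_i)$. Choose $C_1\geq1$ such that $C_1\ge C_0(2+\ln(2C_1))$. Then $K_0\le C_1\ell_0$, and $K_i\le C_1\ell_i$ implies
\[
 K_{i+1}\le C_0(1+\ln(2C_1)+\ln\ell_i)\le C_1\ell_{i+1}.
\]
For $i=\log^*m$, we have $\ell_i=1$. The algorithm does not depend on $\tau$, so we may let $\tau$ decrease to $\tau_m(S)$.
\end{proof}

\section{From a constant factor to a near-optimal expansion}\label{sec:refine}

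Fix a matrix $X$ of rank at most $m$ and an integer $p\ge m$. Set
\[
 R=S-X,\qquad B=\Phi\odot R=A-\Phi\odot X,\qquad\tau=\tau_m(S).
\]
Since $X$ is known, a product with $B$ or $B^*$ costs one product with $H$ or $H^*$. The \emph{refinement} consists of the following steps, in which all Gaussian matrices are independent.
\begin{enumerate}
 \item Compute $G_0^*B$ for a Gaussian $G_0\in\C^{n\times3}$. If it vanishes, return $X$. Otherwise draw $p$ independent indices, with probabilities $\pi[y]$ proportional to $\|G_0^*B\delta_y\|^2$, and read these columns of $S$. Let $\U$ be spanned by them and by $\range X$. Apply the same procedure to the adjoint matrices, to get a subspace $\V$. Let $U$ and $V$ be orthonormal bases of $\U$ and $\V$.
 \item Compute $BG_1$ for a Gaussian $G_1\in\C^{n\times2p}$. Let $Q$ be the orthogonal projector onto its range. Compute $QB$, using at most $2p$ products with the adjoint.
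 \item Compute $BG_2$ for a Gaussian $G_2\in\C^{n\times p}$, and set
 \begin{equation}\label{eq:Mtilde}
  \tilde B=QB+\frac1p(I-Q)BG_2G_2^*,\qquad\tilde M=U^*\left(X+\overline\Phi\odot\tilde B\right)V.
 \end{equation}
 \item Return $\hat S=U[\tilde M]_mV^*$.
\end{enumerate}
At most $7p+6$ products are used, and $\U$ and $\V$ have dimension at most $2p$. If $R=0$, the output is exact. We assume $R\ne0$ in the analysis, so that $G_0^*B\neq0$ almost surely.

\subsection{Column and row spaces}

The next lemma is a two-sided form of the sampling bound of \cite{FKV,DV}, with estimated probabilities. Related bounds are used for CUR decompositions \cite{BW}.

\begin{lemma}\label{lem:spaces}
The matrix $Z=P_\U[S]_mP_\V$ satisfies
$\E\hs{S-Z}^2\le\tau+\frac{12m}p\hs R^2$.
\end{lemma}
\begin{proof}
Set $\theta_1=\hs{(I-P_\U)[S]_m}$ and $\theta_2=\hs{[S]_m(I-P_\V)}$. Write $[S]_m=SWW^*$, where $W\in\C^{n\times m}$ has orthonormal columns. Let $W_y$ be the rows of $W$, let $R_y$ be the columns of $R$, and let $y_1,\dots,y_p$ be the sampled indices. The matrix
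\[
 Y=XW+\frac1p\sum_{i=1}^p\frac{R_{y_i}W_{y_i}}{\pi[y_i]}
\]
has its columns in $\U$, and its mean given $G_0$ is $SW$. Hence
\[
 \E[\theta_1^2\mid G_0]\le\E\left[\hs{SW-Y}^2\mid G_0\right]\le\frac1p\sum_{y:R_y\ne0}\|W_y\|^2\frac{\|R_y\|^2}{\pi[y]}.
\]
We have $\|R_y\|^2/\pi[y]=\sum_{y'}\|R_{y'}\|^2\gamma_{y'}/\gamma_y$, where each $\gamma_y$ has law $\Gamma(3)$. By \eqref{eq:gamma} and the Cauchy-Schwarz inequality, $\E[\gamma_{y'}/\gamma_y]\le\sqrt6\le3$. Since $\sum_y\|W_y\|^2=m$, we get $\E\theta_1^2\le3m\hs R^2/p$. The same bound holds for $\theta_2$.

It remains to prove that $\hs{S-Z}^2\le\tau+(\theta_1+\theta_2)^2$. By orthogonality, $\hs{[S]_m-Z}^2\le\theta_1^2+\theta_2^2$. Next,
\[
 [S]_m-Z=(I-P_\U)[S]_m+[S]_m(I-P_\V)-(I-P_\U)[S]_m(I-P_\V),
\]
and the first two terms are orthogonal to $S-[S]_m$. Writing $[S]_m=\sum_{i\le m}\sigma_iu_iv_i^*$, we obtain
\[
 |\langle S-[S]_m,[S]_m-Z\rangle|\le\sum_{i\le m}\sigma_{m+1}\sigma_i\|(I-P_\U)u_i\|\,\|(I-P_\V)v_i\|\le\theta_1\theta_2.
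\]
Expanding $\hs{S-Z}^2$ around $[S]_m$ gives the claim.
\end{proof}

\subsection{Estimation of the core matrix}

We now have to find a good rank $m$ approximation of the core matrix $M=U^*SV$. It is known only up to the noise $N=\tilde M-M$. Owing to the deflation in step 2, this noise is small on any fixed low-dimensional block.

\begin{lemma}\label{lem:noise}
Condition on step 1. Let $1\le k\le2p$, and let $\Pi$ and $\Pi'$ be fixed orthogonal projectors of rank at most $k$. Then
\[
 \E\op{\Pi N\Pi'}^2\le C\frac k{p^2}\hs R^2.
\]
In particular, $\E\op N^2\le C\hs R^2/p$.
\end{lemma}
\begin{proof}
Condition also on $G_1$, and set $B_\perp=(I-Q)B$ and $\beta=\op{B_\perp}$. We have $\tilde B-B=B_\perp(G_2G_2^*/p-I)$. Hence, for unit vectors $a$ and $b$,
\[
 a^*Nb=\tr\left(W^*B_\perp(G_2G_2^*/p-I)\right),\qquad\text{where}\quad W=\Phi\odot\left(Ua(Vb)^*\right).
\]
The entries of $\Phi$ have modulus one, so that $\hs W=1$ and $\hs{W^*B_\perp}\le\beta$.

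Take $1/4$-nets of the unit spheres of $\range\Pi$ and $\range\Pi'$, each with at most $9^{2k}$ points. The norm $\op{\Pi N\Pi'}$ is at most twice the maximum of $|a^*Nb|$ over these nets. By lemma \ref{lem:hw} and a union bound, for every $t>0$, with probability at least $1-4e^{-t}$,
\[
 \op{\Pi N\Pi'}\le C\beta\left(\sqrt{(k+t)/p}+(k+t)/p\right).
\]
Since $1\le k\le2p$, integration gives $\E[\op{\Pi N\Pi'}^2\mid G_1]\le C\beta^2k/p$. Finally, $\E\beta^2\le C\hs R^2/p$ by lemma \ref{lem:range}.
\end{proof}

\subsection{Truncation without a spectral gap}

A bound on $\op N$ alone would give an excess error of order $\sqrt{m/p}\,\hs R^2$, and would lead to $m/\epsilon^2$ products. The next lemma shows that the first order effect of the noise involves only one block of $N$.

\begin{lemma}\label{lem:trunc}
Let $M$ be a matrix with singular values $\sigma_i$ and with $\tau_m(M)\le\tau$. Let $k\ge m$ be the smallest integer such that $\sigma_{k+1}\le\sigma_{m+1}/2$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the ranges of $[M]_k$ and $[M]_k^*$. For every $N$,
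\[
 \hs{M-[M+N]_m}^2-\tau_m(M)\le Cm\left(\op N^2+\sqrt{\tau/k}\,\op{\Pi N\Pi'}\right).
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ denote the left-hand side. Set $Y=[M+N]_m$, $\Delta=Y-[M]_m$ and $\sigma=\sigma_{m+1}$. Expanding the squares and using the optimality of $Y$ gives
\begin{equation}\label{eq:basic}
 \mathcal E=\hs\Delta^2-2\re\langle M-[M]_m,\Delta\rangle\le2\re\langle N,\Delta\rangle.
\end{equation}

\emph{Size of $\Delta$.} Since $\rank\Delta\le2m$, inequalities \eqref{eq:basic} and \eqref{eq:rankCS} yield
\[
 \hs\Delta\le2\sqrt{2m}\op N+2\min\left(\sqrt\tau,\sqrt{2m}\,\sigma\right).
\]
By definition of $k$, we have $(k-m)\sigma^2\le4\tau$. Hence $k\min(\tau,2m\sigma^2)\le m\tau+8m\tau$, and
\begin{equation}\label{eq:Delta}
 \hs\Delta\le3\sqrt m\op N+6\sqrt{m\tau/k}.
\end{equation}

\emph{Location of $Y$.} Let $P$ be the orthogonal projector onto $\range Y^*$. Let $v_i$ be the right singular vectors of $M$, and set $\omega_i=\|Pv_i\|^2$, completed by zeros. Then $0\le\omega_i\le1$ and $\sum_i\omega_i\le m$, so that $\sum_{i\le m}(1-\omega_i)\ge\sum_{i>m}\omega_i$. By Pythagoras' theorem,
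\begin{align*}
 \mathcal E-\hs{MP-Y}^2&=\sum_{i\le m}\sigma_i^2(1-\omega_i)-\sum_{i>m}\sigma_i^2\omega_i\ \ge\ \sum_{i>m}(\sigma^2-\sigma_i^2)\omega_i\\
 &\ge3\sum_{i>k}\sigma_i^2\omega_i=3\hs{(I-\Pi)MP}^2.
\end{align*}
The triangle inequality gives $\hs{(I-\Pi)Y}^2\le2\mathcal E$. Taking adjoints, we also get $\hs{Y(I-\Pi')}^2\le2\mathcal E$.

\emph{Conclusion.} Since $[M]_m=\Pi[M]_m\Pi'$, we have
\[
 \Delta=\Pi\Delta\Pi'+(I-\Pi)Y+\Pi Y(I-\Pi').
\]
The last two terms have rank at most $m$. By \eqref{eq:basic} and \eqref{eq:rankCS},
\[
 \mathcal E\le2\sqrt{2m}\op{\Pi N\Pi'}\hs\Delta+4\sqrt{2m\mathcal E}\op N.
\]
The last term is at most $\mathcal E/2+16m\op N^2$. We insert \eqref{eq:Delta} and use $\op{\Pi N\Pi'}\le\op N$.
\end{proof}

\begin{proposition}\label{prop:refine}
The refinement returns a matrix $\hat S$ of rank at most $m$ such that
\[
 \E\hs{S-\hat S}^2\le\tau_m(S)+C\frac mp\hs{S-X}^2.
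\]
\end{proposition}
\begin{proof}
For every $Y$, we have $\hs{S-UYV^*}^2=\hs{S-UMV^*}^2+\hs{M-Y}^2$. The matrix $Z$ of lemma \ref{lem:spaces} has the form $UYV^*$ with $\rank Y\le m$. Therefore
\[
 \hs{S-\hat S}^2\le\hs{S-Z}^2+\mathcal E,\qquad\text{where}\quad\mathcal E=\hs{M-[\tilde M]_m}^2-\tau_m(M).
\]
We have $\tau_m(M)\le\tau$. The integer $k\le2p$ and the projectors of lemma \ref{lem:trunc} depend only on $M$, hence only on step 1. Lemma \ref{lem:noise} thus applies to them, and gives
\[
 \E\,\mathcal E\le C\frac mp\left(\hs R^2+\sqrt\tau\hs R\right).
\]
Since $\tau\le\hs R^2$, the result follows from lemma \ref{lem:spaces}.
\end{proof}

\subsection{Main result and complexity}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and set $q=m/\epsilon+m\log^*m$. Under assumption \ref{ass:access}, there is a randomized algorithm that uses at most $Cq$ products and, for every $H\in\C^{\Omega\times\Omega}$, returns an expansion $H_m$ of order $m$ with
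\[
 \E\hs{H-H_m}^2\le(1+\epsilon)\,\opt_m(H).
\]
Apart from the products, it performs $O(nq^2(q+\log n))$ operations, with the usual cubic count for a dense SVD.
\end{theorem}
\begin{proof}
Compute $X$ as in corollary \ref{cor:constant}, and refine it with $p=\lceil Cm/\epsilon\rceil$. Let $H_m$ be the operator with symbol $\hat S$. The error bound follows from proposition \ref{prop:refine} and lemma \ref{lem:twist}. The number of products is at most $23m(1+\log^*m)+7p+6$.

Let us count the other operations. For two vectors $g$ and $u$, the $n$ numbers $g^*D_yu$ are given by one FFT of $\bar g\odot u$. A round therefore needs $O(m^2)$ FFTs to sketch a basis of $\U_k$ for all $y$. It needs $O(m^3)$ more operations per point $y$ to update the least squares problems. The matrix $\tilde S$ is kept in factored form.

In the refinement, a product with $\Phi\odot X$ costs $m$ FFTs. The matrix $\tilde B$ is a sum of at most $3p$ terms $bc^*$. Such a term contributes $U^*\diag(b)\overline\Phi\diag(\bar c)V$ to \eqref{eq:Mtilde}, at a cost of $O(p)$ FFTs and $O(np^2)$ operations. The filters and windows are read from the factors of $F^*\hat S$.
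\end{proof}

The excess $\hs{H-H_m}^2-\opt_m(H)$ is nonnegative. By Markov's inequality, it is at most $10\epsilon\,\opt_m(H)$ with probability at least $0.9$. An operator of the form \eqref{eq:cp} is recovered exactly, almost surely. More generally, every Hilbert-Schmidt error bound satisfied by some expansion of order $m$ is inherited by the algorithm, which needs no information on the regularity behind it.

If the output is not required to be an expansion of order $m$, the cost stops growing as $\epsilon$ tends to $0$.

\begin{corollary}\label{cor:improper}
With $O(\sqrt{mn}+m\log^*m)$ products, one can compute a matrix $\hat H$ such that $\E\hs{H-\hat H}^2\le\opt_m(H)$.
\end{corollary}
\begin{proof}
Apply theorem \ref{thm:main} with $\epsilon=\sqrt{m/n}$. Then replace $\lceil\epsilon n\rceil$ columns of $H_m$, chosen uniformly without repetition, by those of $H$. This multiplies the expected squared error by at most $1-\epsilon$.
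\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The number of products}

For a fixed sparsity pattern with $m$ entries per row, a lower bound of order $m/\epsilon$ is proved in \cite{ACD}. Here the algorithm may choose its own windows, and we need a separate argument.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1$. Consider a randomized algorithm that uses at most $q$ products. Suppose that, for every $H\in\C^{\Omega\times\Omega}$, its output $\hat H$ satisfies
\[
 \hs{H-\hat H}^2\le(1+\epsilon)\,\opt_m(H)
\]
with probability at least $1/2$. Then $q\ge c\min(\sqrt{mn},m/\epsilon)$. If $\hat H$ is always an expansion of order $m$, then
\[
 q\ge c\min(n,m/\epsilon).
\]
\end{theorem}
\begin{proof}
Multiples of the identity must be recovered exactly, so $q\ge1$. We may thus assume $n\ge40$.

\emph{A random operator.} For $x\in\Omega$ and a character $\chi$, set $E_{x,\chi}u=n^{-1/2}\delta_x\star(\chi\odot u)$. These operators form an orthonormal basis of $\C^{\Omega\times\Omega}$, and each $\sqrt nE_{x,\chi}$ is unitary. Write
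\[
 H=\sum_{x,\chi}\eta[x,\chi]E_{x,\chi}.
\]
The TVIR of $H$ is $\eta\overline F$. Hence the expansions of order $m$ are the operators whose coefficient matrix has rank at most $m$.

Fix $m$ characters and a number $\lambda\ge\max(1,40\epsilon n/m)$. Let the entries of $\eta$ be independent centered complex normal variables, with variance $\lambda$ in the $m$ chosen columns and $1$ elsewhere. Split $\eta=\eta_1+\eta_0$ accordingly, with $\eta_1$ supported on the chosen columns. The covariance $\Sigma$ of $\eta$ satisfies $I\preceq\Sigma\preceq\lambda I$.

\emph{What the algorithm learns.} Let $P$ and $P'$ be the orthogonal projectors onto the spans of the vectors to which $H$ and $H^*$, respectively, were applied. The answers are equivalent to $\Pi H=HP+P'H(I-P)$, and $\Pi$ is an orthogonal projector on the space of operators. Since $\sqrt nE_{x,\chi}$ is unitary,
\begin{equation}\label{eq:incoh}
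 \hs{\Pi E_{x,\chi}}^2\le(\rank P+\rank P')/n\le q/n.
\end{equation}
Condition on the random seed and on all the answers. Each product is a linear observation, chosen as a function of the seed and of the earlier answers. By induction on the number of products, the conditional law of $\eta$ is Gaussian, with covariance
\[
 \Sigma'=\Sigma-\Sigma\Pi(\Pi\Sigma\Pi)^\dagger\Pi\Sigma\preceq\lambda I.
\]
We have $(\Pi\Sigma\Pi)^\dagger\preceq\Pi$. By \eqref{eq:incoh}, an entry of $\eta$ with variance $v$ therefore has conditional variance at least $v-v^2q/n$. Let $\mu_1$ and $\mu_0$ be the conditional means of $\eta_1$ and $\eta_0$. The law of total variance gives
\begin{equation}\label{eq:mu}
 \E\hs{\mu_1}^2\le\lambda^2mq,\qquad\E\hs{\mu_0}^2\le nq.
\end{equation}
By Jensen's inequality and the usual bound on the norm of a Gaussian matrix,
\begin{equation}\label{eq:mu0}
 \E\op{\mu_0}^2\le\E\op{\eta_0}^2\le Cn.
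\end{equation}

\emph{What success requires.} Let $Z$ be the coefficient matrix of $\hat H$. Set $Y=Z/\hs Z$, or $Y=0$ if $Z=0$. Since $\opt_m(H)\le\hs{\eta_0}^2$, success implies
\[
 |\langle Y,\eta\rangle|^2\ge\hs\eta^2-\hs{\eta-Z}^2\ge\hs{\eta_1}^2-\epsilon\hs{\eta_0}^2.
\]
By the inequalities of Chebyshev and Markov, each of the events $\hs{\eta_1}^2<\lambda mn/2$ and $\hs{\eta_0}^2>10n^2$ has probability at most $0.1$. Thus $|\langle Y,\eta\rangle|^2\ge\lambda mn/4$ with probability at least $0.3$. On the other hand, $Y$ is determined by the seed and the answers, and $\Sigma'\preceq\lambda I$. Hence
\[
 \frac3{40}\lambda mn\le\E|\langle Y,\eta\rangle|^2\le\E|\langle Y,\mu_1+\mu_0\rangle|^2+\lambda.
\]
Using $n\ge40$ and \eqref{eq:mu}, we obtain
\begin{equation}\label{eq:final}
 \lambda mn/40\le\lambda^2mq+\E|\langle Y,\mu_0\rangle|^2.
\end{equation}

\emph{Choice of $\lambda$.} For an arbitrary output, take $\lambda=40\max(\sqrt{n/m},\epsilon n/m)$. By \eqref{eq:mu}, the last term of \eqref{eq:final} is at most $nq\le\lambda^2mq$. This gives $q\ge n/(80\lambda)$, which is the first claim.

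If $\rank Y\le m$, then by \eqref{eq:rankCS} and \eqref{eq:mu0} the last term of \eqref{eq:final} is at most $C_2mn$, for an absolute constant $C_2\ge1$. Take $\lambda=\max(80C_2,40\epsilon n/m)$. Again $q\ge n/(80\lambda)$, which is the second claim.
\end{proof}

By Markov's inequality, the second bound also applies to the guarantee \eqref{eq:goal}, with another constant. Indeed, that guarantee implies success with probability $1/2$ at accuracy $2\epsilon$, and the proof did not use $\epsilon\le1$.

\subsection{The role of the adjoint}

\begin{proposition}\label{prop:adjoint}
Suppose that an algorithm uses fewer than $n$ products, all with $H$ or all with $H^*$. Then there is an operator with $\opt_1(H)=0$ on which its error is almost surely positive.
\end{proposition}
\begin{proof}
Let $v$ be a Gaussian vector. In the first case, take $Hu=\mathbf 1\star(\bar v\odot u)=(v^*u)\mathbf 1$. In the second, take $Hu=v\star(\delta_0\odot u)$, so that $H^*u=(v^*u)\delta_0$. Each product reveals one linear form in $v$. After fewer than $n$ products, the conditional law of $v$ has no atom. Exact recovery therefore has probability zero, and Fubini's theorem provides a fixed $v$ for which this remains true.
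\end{proof}

\section{Summary and extensions}\label{sec:summary}

\subsection{Summary of the bounds}

Table \ref{tab:summary} collects the results. It uses the fact that $n$ products always determine $H$. In its first line, the two bounds have the same order as soon as $\epsilon\log^*m\le1$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\emph{Access}&\emph{Output}&\emph{Sufficient}&\emph{Necessary}\\\hline
$H$ and $H^*$&order $m$&$\min(n,\ m/\epsilon+m\log^*m)$&$\min(n,m/\epsilon)$\\\hline
$H$ and $H^*$&any matrix&$\min(\sqrt{mn},m/\epsilon)+m\log^*m$&$\min(\sqrt{mn},m/\epsilon)$\\\hline
only $H$, or only $H^*$&either&$n$&$n$\\\hline
\end{tabular}
\caption{Worst case number of products needed to reach the squared error $(1+\epsilon)\opt_m(H)$, up to absolute constants. Upper bounds refer to the expected error, and lower bounds to a success probability of $1/2$.}\label{tab:summary}
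\end{table}

\subsection{Other expansions}

The adjoint of an operator $u\mapsto\sum_kw_k\odot(h_k\star u)$ has the form \eqref{eq:cp}, and conversely. All the results therefore hold for these product-convolution expansions as well.

The error bounds and product counts of sections \ref{sec:adaptive} and \ref{sec:refine} use only the fact that $\Phi$ is known and has entries of modulus one. They apply to every family $\{\Phi\odot X:\rank X\le m\}$ of this kind. An example is a discretized oscillatory integral operator with kernel $e^{i\varphi(x,y)}a(x,y)$, where the phase $\varphi$ is known and a separated approximation of the amplitude $a$ is sought. Only the operation count and the lower bounds rely on the Fourier structure.

\subsection{Limitations}

The term $m\log^*m$ comes only from the number of rounds in corollary \ref{cor:constant}. By proposition \ref{prop:refine}, any method reaching a constant factor in expectation with $O(m)$ products would remove it. Our constants are large and have not been optimized, and we report no numerical experiments. We have not treated inexact products, products that must all be chosen in advance, or non periodic boundary conditions. As with the SVD in \cite{EW}, the computed windows need not have small supports.

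\section{Conclusion}

On a periodic grid, the accuracy of the best convolution-product expansion can be reached without knowing the whole TVIR. With exact products by the operator and its adjoint, $O(m/\epsilon+m\log^*m)$ of them give an expansion of order $m$ within a factor $1+\epsilon$ of the optimal squared Hilbert-Schmidt error, in expectation. The term $m/\epsilon$ cannot be improved until it reaches the size of the grid, and the adjoint cannot be dispensed with.

\end{document}
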